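\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathcal R}
\newcommand{\Rm}{\R_{\rm mar}}
\newcommand{\Rp}{\R_{\rm par}}
\newcommand{\Rc}{\R_{\rm con}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}

\title{Optimal univariate filters for the fast same-step forecast\\ in the SUTSE model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast same-step forecast for a Seemingly Unrelated Time Series Equations (SUTSE) model runs one Kalman filter per series and then regresses the filter errors on each other. Each filter is fitted to the marginal distribution of its series. We ask which univariate filters should be used, and how much accuracy is still lost after the best choice. The loss is the sum, over the $d$ forecasts of one time step, of the log ratio of the mean-squared error to that of the multivariate Kalman filter. We show that the filters that whiten the partial spectra are optimal up to a factor depending only on the smallest eigenvalue of the noise correlation matrix. When the noise has $r$ common factors, it is enough to give the usual filters conditional noise variances in place of marginal ones. For heterogeneous structural models, this lowers the loss from order $d$ to $(r/4+o(1))\capa(\cE)\log^2d$, where $\capa(\cE)$ is the Green capacity of the set of filter poles. No choice of univariate filters has a smaller leading constant.
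\end{abstract}

\section{Introduction}
Many multivariate time series are observed one component at a time. The passenger counts of the buses that run on one morning are an example. A \emph{same-step forecast} predicts the next component from all earlier days and from the components already seen on the current day. In a SUTSE model \cite{FH}, each series has its own state equations, and the series are linked through correlated noise. The multivariate Kalman filter gives the best same-step forecast, but it is expensive to fit when the number $d$ of series is large.

Yoshida and Hirose \cite{YH} proposed a fast method with two stages. The first stage runs a univariate Kalman filter for each series. The second regresses the error of the target series on the errors already observed at the same step. They proved that the mean and covariance of these errors converge and that the sample covariance is consistent. They assessed the loss of accuracy numerically.

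In their method each filter is given the marginal noise variances of its series. This is the best choice for predicting a series from its own past. However, the second stage removes the part of the error that is shared with other series, so the first stage may be spending its effort on the wrong part of the noise. This leads to our question. \emph{Which univariate filters are best for the two-stage forecast, and how close to the multivariate filter can they come?}

Several earlier studies are related. The two-stage forecast is exact in the contemporaneous ARMA model, for which Camacho, McLeod and Hipel \cite{CMH} compared joint and separate estimation. In that model the marginal filters are the right ones, so our question does not arise. Pogorelyuk, Rowley and Kasdin \cite{PRK} gave a fast filter for systems driven by a low-dimensional common input. They found that in some cases this input is effectively known when there are many systems. Their filter uses all series in every state update, which the two-stage method does not allow. Barigozzi, Fresoli and Ruiz \cite{BFR} compared the errors of factor estimates under diagonal and spherical working covariances. We know of no previous bound on the loss of the best choice among all univariate filters.

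In this study we measure the loss by the regret $\R$, the sum of the $d$ log ratios of mean-squared errors in one time step. We obtain three results.
\begin{enumerate}
\item Each filter should be fitted to the part of its series that the other series cannot explain. The regret of \emph{any} choice of filters equals, up to dimension-free factors, the regret of this choice plus a sum of $d$ univariate mismatches (Theorem \ref{th:general}).
\item When the noise has a factor structure, one may keep the filters of \cite{YH} and change only their variances. If only the observation noise is correlated, the change is
\[
\Sigma_\varepsilon(j,j)\quad\longrightarrow\quad 1/\Sigma_\varepsilon^{-1}(j,j).
\]
This choice is optimal up to an explicit additive term (Theorem \ref{th:factor}).
\item For heterogeneous structural models, the marginal filters have regret of order $d$. The smallest possible regret is of order $\log^2d$. We find its leading constant and show that the change above attains it (Theorem \ref{th:growth}).
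\end{enumerate}

Several tools come from other fields. Partial spectra are standard in graphical models for time series \cite{Da}. Heterogeneous filtering of a few factors is known to create an infinite-dimensional factor space \cite{FHLZ}, and this is the source of the $\log^2d$ term. The link between capacity and widths of analytic functions is classical \cite{Wi,FM}. Our filters mix several poles, and we separate them by Abel's elimination method, described in \cite{PP}. We also use two convexity arguments from Gaussian process regression \cite{OV,SKF}.

Section 2 defines the forecasts and the regret, and Section 3 describes three choices of filters. Section 4 treats general noise, and Section 5 treats factor noise. Section 6 gives examples, including the models of \cite{YH}, and Section 7 concludes. The lemmas are proved in the Appendix.

\section{Two-stage forecasts in the SUTSE model}
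\subsection{SUTSE model}
For $j=1,\dots,d$, let the scalar series $y_{j,t}$ satisfy
\[
y_{j,t}=Z_j\alpha_{j,t}+\varepsilon_{j,t},\qquad
\alpha_{j,t+1}=T_j\alpha_{j,t}+R_j\eta_{j,t}.
\]
Put $\xi_{j,t}=(\varepsilon_{j,t},\eta_{j,t}^\top)^\top$. The stacked vectors $\xi_t$ are independent $N(0,\Sigma)$, and $\Sigma_{ij}$ denotes the block for series $i$ and $j$.

\begin{assumption}\label{as:basic}
$\Sigma>0$, each $(Z_j,T_j)$ is observable, and each $(T_j,R_j)$ is controllable.
\end{assumption}

This assumption holds throughout, and it allows unit roots. All filters are in steady state. As in the theory of \cite{YH}, the parameters are treated as known.

We write $\int$ for the average over the unit circle and $L$ for the lag operator. The Hardy space of the unit disc $\mathbb D$ is $H^2$, with $\|b\|^2=\int|b|^2$. The letter $c$ denotes positive constants that may change from line to line.

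\subsection{Univariate one-step-ahead forecasts}
Give the Kalman filter of series $j$ a working noise covariance $\Sigma_j'>0$. We say that the filter is \emph{tuned to} $\Sigma_j'$. Its predictor gain $K_j$ makes $A_j=T_j-K_jZ_j$ stable \cite{KSH}. Its forecast error is $v_{j,t}=U_j(L)\xi_{j,t}$, where
\begin{equation}\label{eq:U}
\begin{aligned}
U_j(z)&=u_j(z)\,\bigl(1,\ zZ_j(I-zT_j)^{-1}R_j\bigr),\\
u_j(z)&=1-zZ_j(I-zA_j)^{-1}K_j=\frac{\det(I-zT_j)}{\det(I-zA_j)}.
\end{aligned}
\end{equation}
Since $u_jZ_j(I-zT_j)^{-1}=Z_j(I-zA_j)^{-1}$, the function $U_j$ has no pole in $\overline{\mathbb D}$. The errors are white under the working covariance, so $U_j\Sigma_j'U_j^*$ is a constant $F_j'>0$ on the circle.

Fix one tuning as a reference and put $x_{j,t}=v_{j,t}/\sqrt{F_j'}$. The vector process $x_t$ is stationary. Its spectral density $S(z)$, normalized by $\Var x_t=\int S$, is rational and positive definite on the circle.

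A \emph{bank} of filters is a tuple $b=(b_1,\dots,b_d)$ of functions in $H^2$ with real coefficients and $b_j(0)=1$. Its standardized forecast errors are
\[
w_{j,t}=b_j(L)x_{j,t}.
\]
Thus the reference forecast may be corrected by any time-invariant linear function of the same series' past errors. For stationary series, this covers every time-invariant linear predictor from the series' own past.

Let $\rho$ be a rational scalar spectral density that is positive on the circle. The filter that \emph{whitens} $\rho$ is the rational $h$ with $h(0)=1$, with no zeros or poles in $\overline{\mathbb D}$, and with
\begin{equation}\label{eq:white}
|h|^2\rho=\exp\textstyle\int\log\rho .
\end{equation}
The \emph{mismatch} of a filter $b_j$ to $\rho$ is
\[
D(b_j,\rho)=\log\textstyle\int|b_j|^2\rho-\int\log\rho\ \ge0 .
\]
It is the log ratio of the error variance of $b_j$ to the optimal one, for a series with spectrum $\rho$.

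By \eqref{eq:U}, retuning to $\tilde\Sigma_j$ multiplies $U_j$ by $\det(I-zA_j)/\det(I-z\tilde A_j)$. This is the filter that whitens $U_j\tilde\Sigma_jU_j^*$. Hence every tuning is a bank, and the class of forecasts does not depend on the reference.

\subsection{Same-step forecast and regret}
Let $V(b)=\Var w_t$. In the second stage, $w_{k,t}$ is regressed on $w_{1,t},\dots,w_{k-1,t}$. The residual variance $\sigma_k^2(b)$ is the mean-squared error of the $k$th same-step forecast, and $\prod_k\sigma_k^2(b)=\det V(b)$.

Let $F$ be the one-step error covariance of the multivariate Kalman filter, in the same units. Its same-step mean-squared errors satisfy $\sigma_k^2\le\sigma_k^2(b)$ and $\prod_k\sigma_k^2=\det F$. We define the \emph{regret} and its optimal value by
\begin{equation}\label{eq:regret}
\R(b)=\sum_{k=1}^d\log\frac{\sigma_k^2(b)}{\sigma_k^2}=\log\det V(b)-\log\det F,
\qquad \R_*=\inf_b\R(b).
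\end{equation}
The regret does not depend on the units or on the order of the series.

The matrix $F$ is also the innovation covariance of $x_t$. To see this, let $\nu_t,K,A$ be the error, gain and closed-loop matrix of the multivariate filter. Let $K',A'$ be those of the stacked univariate filters, and let $Z=\Diag(Z_j)$. The difference $\Delta_t$ of their state predictions satisfies
\[
v_t=\nu_t+Z\Delta_t,\qquad
\Delta_{t+1}=A'\Delta_t+(K-K')\nu_t=A\Delta_t+(K-K')v_t .
\]
Both $A$ and $A'$ are stable. So $v_t$ and $\nu_t$ have the same past, and $\nu_t$ is the innovation of $v_t$. The multivariate Szeg\H{o} formula \cite{WM} now gives
\begin{equation}\label{eq:szego}
\log\det F=\textstyle\int\log\det S .
\end{equation}

\section{Three choices of filters}
\subsection{Marginal filters}
The method of \cite{YH} tunes filter $j$ to $\Sigma_{jj}$. Equivalently, it whitens the marginal spectrum $S_{jj}$. We denote its regret by $\Rm$.

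\subsection{Partial filters}
Regress series $j$ on the past, present and future of all other series. The residual has the \emph{partial spectrum}
\[
S_j^{\rm par}(z)=1/(S(z)^{-1})_{jj}.
\]
The $j$th \emph{partial filter} is the one that whitens $S_j^{\rm par}$. It is causal and is applied to series $j$ alone; the other series enter only its design. We denote the regret of this bank by $\Rp$.

\subsection{Conditional filters}
A partial filter can have a high order. A simpler choice is the ordinary Kalman filter tuned to
\[
\Sigma_j^{\rm con}=\Var(\xi_{j,t}\mid\xi_{i,t},\ i\ne j)=\bigl((\Sigma^{-1})_{jj}\bigr)^{-1}.
\]
We call it the \emph{conditional filter} and denote the regret by $\Rc$. After one matrix inversion, these filters cost the same to run as the marginal ones.

When only the observation noises are correlated, the required covariance can be read from a first pass of the original method. The marginal errors satisfy $E(v_{i,t}v_{j,t})=\Sigma_\varepsilon(i,j)\int u_i\bar u_j$ for $i\ne j$. Hence their covariance determines $\Sigma_\varepsilon(i,j)$ whenever this integral is nonzero.

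\section{Optimality of the partial filters}
Let $\kappa\ge1$ be a number such that
\begin{equation}\label{eq:kappa}
\Sigma\ge\kappa^{-1}\Diag(\Sigma_{11},\dots,\Sigma_{dd}).
\end{equation}
Thus $1/\kappa$ is a lower bound on the eigenvalues of the block correlation matrix of the noise. The largest eigenvalue is unrestricted and may be of order $d$. For a bank $b$, put
\[
M(b)=\sum_{j=1}^d D(b_j,S_j^{\rm par}).
\]

\begin{theorem}\label{th:general}
Every bank $b$ satisfies
\[
\max\Bigl\{\frac{\Rp}{(1+\kappa^2)^2},\ \frac{M(b)}{\kappa}\Bigr\}
\ \le\ \R(b)\ \le\ 2\Rp+2\kappa^3M(b).
\]
In particular, $\R_*\le\Rp\le(1+\kappa^2)^2\R_*$.
\end{theorem}

So $\R(b)$ is comparable to $\Rp+M(b)$, with constants that depend neither on $d$ nor on the dynamics. In particular, the second stage cannot compensate for a mismatch to the partial spectra.

For the proof, note that \eqref{eq:kappa} implies $S\ge\kappa^{-1}\Diag(S_{11},\dots,S_{dd})$. This property is preserved when each series is filtered or rescaled. In this section and its lemmas, we take the partial filters as the reference and rescale so that $(S^{-1})_{jj}=1$. Since $1/S_{jj}\le(S^{-1})_{jj}\le\kappa/S_{jj}$, we then have
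\begin{equation}\label{eq:norm}
1\le S_{jj}\le\kappa,\qquad S\ge\kappa^{-1}I,\qquad
M(b)=\sum_j\log\|b_j\|^2,\qquad \Rp=\R(1,\dots,1).
\end{equation}
We use three lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{le:lower}
$M(b)\le\kappa\R(b)$ for every bank $b$.
\end{lemma}

\begin{lemma}\label{le:lip}
Any two banks satisfy $\bigl|\R(b)^{1/2}-\R(\tilde b)^{1/2}\bigr|\le\kappa\bigl(\sum_j\|b_j-\tilde b_j\|^2\bigr)^{1/2}$.
\end{lemma}

\begin{lemma}\label{le:cut}
Obtain $\tilde b$ from $b$ by replacing each $b_j$ with $\|b_j\|^2>\kappa$ by $1$. Then
\[
0\le\R(b)-\R(\tilde b)\le2\{M(b)-M(\tilde b)\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:general}]
Take $\tilde b$ as in Lemma \ref{le:cut}. Since $\tilde b_j(0)=1$ and $1\le\|\tilde b_j\|^2\le\kappa$,
\[
\|\tilde b_j-1\|^2=\|\tilde b_j\|^2-1\le\kappa\log\|\tilde b_j\|^2 .
\]
Lemmas \ref{le:lip} and \ref{le:lower} therefore give
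\[
\bigl|\R(\tilde b)^{1/2}-\Rp^{1/2}\bigr|\le\kappa^{3/2}M(\tilde b)^{1/2}\le\kappa^2\R(\tilde b)^{1/2}.
\]
Hence $\Rp\le(1+\kappa^2)^2\R(\tilde b)\le(1+\kappa^2)^2\R(b)$. Together with Lemma \ref{le:lower}, this proves the lower bound. The same display gives $\R(\tilde b)\le2\Rp+2\kappa^3M(\tilde b)$. Adding the upper bound of Lemma \ref{le:cut} completes the proof.
\end{proof}

\section{Noise with common factors}
\subsection{Optimality of the conditional filters}
Suppose now that
\begin{equation}\label{eq:factor}
\xi_{j,t}=\xi^0_{j,t}+\Lambda_jf_t,\qquad
\xi^0_{j,t}\sim N(0,\Psi_j),\quad \Psi_j>0,\quad f_t\sim N(0,I_r),
\end{equation}
where all the $\xi^0_{j,t}$ and $f_t$ are independent. Let $\beta$ satisfy $\Lambda_j\Lambda_j^\top\le\beta\Psi_j$ for every $j$. Then \eqref{eq:kappa} holds with $\kappa=1+\beta$, but we can say more.

In this section the reference filters are tuned to $\Psi_j$, and $\R_0$ denotes their regret. Put $g_j=U_j\Lambda_j/\sqrt{F_j'}$. Then
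\[
x_{j,t}=e_{j,t}+g_j(L)f_t,\qquad |g_j(z)|^2\le\beta\quad(|z|=1),
\]
where the $e_{j,t}$ are independent standard normal variables, independent of the factors. If $g$ is the matrix with rows $g_j$, then $S=I+gg^*$. Define
\[
G=\textstyle\int gg^*,\qquad N=\tr G(I+G)^{-1},\qquad M_0(b)=\sum_j\log\|b_j\|^2 .
\]
Here $G$ is the Gram matrix of the $g_j$ in $(H^2)^r$, and $N$ is its effective rank. The quantity $M_0$ is the total mismatch to the spectra without common noise.

\begin{theorem}\label{th:factor}
Under \eqref{eq:factor}, every bank $b$ satisfies
\begin{equation}\label{eq:sandwich}
M_0(b)-2\sqrt{\beta NM_0(b)}\ \le\ \R(b)-\R_0\ \le\ (1+\beta)M_0(b)+2\sqrt{\beta NM_0(b)} .
\end{equation}
Consequently, $\R_0\le\R_*+\beta N$ and
\[
\max\{\Rc,\Rp\}\le\R_*+2\beta N+(1+\beta)(2+\beta)r .
\]
\end{theorem}

The proof needs two more lemmas, also proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{le:gram}
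Let $\tilde G$ be the Gram matrix of vectors $\tilde g_j$ with $\sum_j\|\tilde g_j-g_j\|^2\le\delta$. Then
\[
-2\sqrt{N\delta}\le\log\det(I+\tilde G)-\log\det(I+G)\le\delta+2\sqrt{N\delta}.
\]
\end{lemma}

\begin{lemma}\label{le:con}
The conditional bank and the partial bank both satisfy $M_0\le(1+\beta)r$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:factor}]
The matrix $V(b)$ is the sum of $\Diag(\|b_j\|^2)$ and the Gram matrix of the $b_jg_j$. Let $\tilde G$ be the Gram matrix of $\tilde g_j=b_jg_j/\|b_j\|$. By \eqref{eq:szego},
\begin{equation}\label{eq:exact}
\R(b)=M_0(b)+\log\det(I+\tilde G)-\textstyle\int\log\det(I_r+g^*g).
\end{equation}
Since $\int b_j=1$,
\[
\|\tilde g_j-g_j\|^2\le\beta\Bigl\|\frac{b_j}{\|b_j\|}-1\Bigr\|^2
=2\beta\Bigl(1-\frac1{\|b_j\|}\Bigr)\le\beta\log\|b_j\|^2 .
\]
Lemma \ref{le:gram} with $\delta=\beta M_0(b)$ gives \eqref{eq:sandwich}. Now use $2\sqrt{\beta NM_0}\le\beta N+M_0$. The left side of \eqref{eq:sandwich} is at least $-\beta N$, and the right side is at most $\beta N+(2+\beta)M_0$. Lemma \ref{le:con} finishes the proof.
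\end{proof}

\subsection{Growth of the regret with the dimension}
We next draw the series from a population indexed by $s\in\cP$, where $\cP\subset\mathbb R^m$ is compact and convex with nonempty interior. Let $A_s,K_s,u_s,F'_s$ belong to the filter for $(Z_s,T_s,R_s)$ tuned to $\Psi_s$. We call the eigenvalues $\theta_1,\dots,\theta_p$ of $A_s$ its \emph{poles}. A parameter $s$ is \emph{regular} if the poles are simple, none is an eigenvalue of $T_s$, and the gradients $\nabla\theta_i\in\mathbb C^m$ are nonzero and pairwise linearly independent.

\begin{assumption}\label{as:pop}\leavevmode
\begin{enumerate}
\item[(1)] $Z_s,T_s,R_s$ and $\Psi_s>0$ are real analytic on a convex neighbourhood of $\cP$, and the systems are observable and controllable there.
\item[(2)] Series $j$ has parameter $s_j$, and its common noise is $\lambda_j^\top f_t$ in the observation equation. The pairs $(s_j,\lambda_j)$ are independent and identically distributed. The $s_j$ have a density on $\cP$ bounded away from zero. The $\lambda_j\in\mathbb R^r$ are bounded, and $E(\lambda_j\lambda_j^\top\mid s_j)\ge cI_r$.
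\item[(3)] At least one $s\in\cP$ is regular.
\end{enumerate}
\end{assumption}

Condition (3) says that the poles vary across the population and that no two are tied together. Section \ref{sec:AR} verifies it for the model class of \cite{YH}. Under (1), $K_s$ and $A_s$ are analytic by the implicit function theorem, because the derivative $X\mapsto X-A_sXA_s^\top$ of the Riccati equation is invertible. The number $\beta$ can be chosen independently of $d$. Regrets are computed given the sampled parameters.

Let $\cE\subset\mathbb D$ be the compact set of all poles for $s\in\cP$. Define
\begin{equation}\label{eq:cap}
\tau=\inf_B\Bigl(\max_{\cE}|B|\Bigr)^{1/\deg B},\qquad \capa(\cE)=\frac1{\log(1/\tau)},
\end{equation}
where $B$ runs over the nonconstant finite Blaschke products $\prod_i(z-a_i)/(1-\bar a_iz)$, $a_i\in\mathbb D$. This is the Green capacity of $\cE$ in $\mathbb D$ \cite{Wi,FM}. It is finite because $\cE$ is compact. It is positive because, by (3), $\cE$ contains a nonconstant path.

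\begin{theorem}\label{th:growth}
Under Assumption \ref{as:pop}, the following hold almost surely as $d\to\infty$.
\begin{enumerate}
\item[(a)] The optimal regret is
\[
\R_*=\Bigl(\frac r4+o(1)\Bigr)\capa(\cE)\log^2d .
\]
Both $\Rc-\R_*$ and $\Rp-\R_*$ are $O(\log d)$.
\item[(b)] A sequence of banks has $\R(b)/\R_*\to1$ if and only if $M_0(b)=o(\log^2d)$.
\item[(c)] The marginal filters satisfy
\[
\frac{\Rm}{d}\to\mu:=E\Bigl[\int\log(1+|g_1|^2)+\log\int\frac1{1+|g_1|^2}\Bigr].
\]
The constant $\mu$ is positive unless $|g_1|$ is almost surely constant on the circle. In particular, $\mu>0$ if every $T_s$ has the eigenvalue $1$.
\end{enumerate}
\end{theorem}

The constant in (a) depends neither on the size of the loadings nor on the density of the parameters. For the proof we need the spectrum of the population of filters, and a law of large numbers for $J_d=\log\det(I+G)$. We write $u\otimes u$ for the operator $h\mapsto\langle h,u\rangle u$.

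\begin{lemma}\label{le:spec}
Under Assumption \ref{as:pop}:
\begin{enumerate}
\item[(a)] Let $t\in(\tau,1)$. For each $n\ge1$, there is a closed subspace of $H^2$ of codimension at most $n$ on which $\max_{s\in\cP}|\langle h,u_s\rangle|\le ct^n\|h\|$. The constant $c$ does not depend on $n$.
\item[(b)] The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $E(u_{s_1}\otimes u_{s_1})$ satisfy $\gamma_n^{1/n}\to\tau^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:lln}
Let $C=E(g_1\otimes g_1)$ and $\ell(d)=\log\det(I+dC)$. For every $\epsilon\in(0,1)$,
\[
(1-\epsilon)\ell(d)-O(1)\le EJ_d\le\ell(d),\qquad \Var J_d\le\beta EJ_d .
\]
\end{lemma}

Lemma \ref{le:spec} is proved in Appendix \ref{app:spec}, and Lemma \ref{le:lln} in Appendix \ref{app:lemmas}.

\begin{proof}[Proof of Theorem \ref{th:growth}]
By \eqref{eq:U}, $g_j=u_{s_j}\lambda_j^\top/\sqrt{F'_{s_j}}$. By condition (2), $C$ is bounded above and below by positive multiples of the direct sum of $r$ copies of $E(u_{s_1}\otimes u_{s_1})$. By Lemma \ref{le:spec}(b), its $n$th eigenvalue is therefore $e^{-(a+o(1))n}$, where $a=2/(r\capa(\cE))$. For every fixed $a'>0$, comparison with an integral gives
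\begin{equation}\label{eq:sum}
\sum_{n\ge0}\log(1+cde^{-a'n})=\frac{\log^2d}{2a'}+O(\log d).
\end{equation}
Letting $a'$ approach $a$ from both sides, we get $\ell(d)\sim(r/4)\capa(\cE)\log^2d$.

By Lemma \ref{le:lln}, $EJ_d\sim\ell(d)$, and $\Var(J_d/EJ_d)=O(k^{-2})$ for $d=2^k$. Chebyshev's inequality and the Borel--Cantelli lemma give $J_d/\ell(d)\to1$ almost surely along this subsequence. The convergence extends to all $d$, because $J_d$ is increasing and $\ell(2d)\sim\ell(d)$. The last integral in \eqref{eq:exact} lies between $0$ and $r\log(1+\beta d)$. Hence $\R_0\sim\ell(d)$ almost surely.

We now bound $N$. The operator $X=\sum_jg_j\otimes g_j$ has the same nonzero eigenvalues as $G$, and $X(I+X)^{-1}$ is at most $X$ and at most $I$. Use the first bound on $r$ copies of the subspace in Lemma \ref{le:spec}(a), and the second on the orthogonal complement. This gives $N\le cdt^{2n}+rn$ for every $n$, so $N=O(\log d)$.

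Part (a) now follows from Theorem \ref{th:factor}. Part (b) follows from \eqref{eq:sandwich}, which implies
\[
\tfrac12M_0(b)-2\beta N\le\R(b)-\R_0\le(2+\beta)M_0(b)+\beta N .
\]

For (c), the $j$th marginal filter whitens $1+|g_j|^2$. By \eqref{eq:white} and the strong law, $M_0/d\to\mu$. The pairs $(s_j,\lambda_j)$ lie in a compact set, on which the closed-loop matrices of both tunings are continuous and stable. So the $l$th coefficient of $\tilde g_j$ has squared norm at most $ce^{-a'l}$ for some $a'>0$, uniformly in $j$. Hadamard's inequality for $I+\sum_j\tilde g_j\otimes\tilde g_j$ and \eqref{eq:sum} give $\log\det(I+\tilde G)=O(\log^2d)$. Thus \eqref{eq:exact} yields $\Rm/d\to\mu$.

The criterion for $\mu>0$ is the strict form of Jensen's inequality. If $T_s$ has the eigenvalue $1$, then $u_s(1)=0$, so $|g_1|$ is not constant when $\lambda_1\ne0$.
\end{proof}

\section{Examples}
\subsection{Identical series}
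Suppose that all series are identical and share one factor, as in the Monte Carlo design of \cite{YH}. Then $G$ has rank one, $N\le1$, and
\[
\R_0=\log(1+d\|g_1\|^2)-\textstyle\int\log(1+d|g_1|^2)\ \longrightarrow\ \log\|g_1\|^2-\int\log|g_1|^2 .
\]
By Theorem \ref{th:factor}, $\Rc$ is bounded in $d$. By \eqref{eq:exact}, $\Rm=\mu d+O(1)$.

For explicit values, take the local level model. A filter tuned to observation variance $\psi$ and level variance $q$ has $u(z)=(1-z)/(1-\theta z)$, where $\theta\in(0,1)$ solves $(1-\theta)^2=\theta q/\psi$. Let $\theta$ and $\theta'$ be the poles of the reference and marginal filters. The conditional pole is $\theta+O(1/d)$, so its $M_0$ is $O(1/d)$. Formula \eqref{eq:exact} gives
\[
e^\mu=1+\frac{(\theta'-\theta)^2}{1-\theta'^2},\qquad \Rc\to\log\frac2{1+\theta}.
\]
Let $q=0.01$, and let the observation noises have variance $1$ and correlation $0.9$. Then $\theta\approx0.730$ and $\theta'\approx0.905$, so
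\[
\Rm/d\to0.156\ldots,\qquad \Rc\to0.145\ldots
\]
For large $d$, the marginal filters raise the mean-squared error by $17\%$ per forecast, in geometric mean. With conditional filters, all $d$ forecasts together lose less than that. For correlation $0.5$, the increase with marginal filters is only $0.7\%$. It is unbounded as the variance of the common noise grows.

\subsection{Heterogeneous structural models}\label{sec:AR}
For the local level model with varying $q/\psi$, condition (3) holds and $\cE$ is an interval $[\theta_-,\theta_+]$. The classical formula for the modulus of a slit disc gives
\[
\capa(\cE)=\frac{2\,\mathsf K(k)}{\pi\,\mathsf K(\sqrt{1-k^2})},\qquad
k=\frac{\theta_+-\theta_-}{1-\theta_+\theta_-},
\]
where $\mathsf K$ is the complete elliptic integral of the first kind.

The bus model of \cite{YH} adds an AR($n$) component to the local level. Let its polynomial $\phi$ have degree $n\ge1$ and $\phi(1)\ne0$. Let $\Psi=\Diag(\psi,q_1,q_2)$ contain the observation, level and AR variances. We show that condition (3) holds whenever $s$ consists of $q_1,q_2$ and any subset of the other parameters.

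Put $w=z+1/z$ and $a(w)=\phi(z)\phi(1/z)$. The identity $U\Psi U^*=F'$ reads
\[
F'\prod_{i=1}^{n+1}(1+\theta_i^2-\theta_iw)=\psi(2-w)a(w)+q_1a(w)+q_2(2-w).
\]
The right side has degree $n+1$, so $\theta_i\ne0$. It has no common zero with $(2-w)a(w)$, so no $\theta_i$ is an eigenvalue of $T$. The numbers $w_i=\theta_i+1/\theta_i$ are the roots of
\begin{equation}\label{eq:roots}
\psi+\frac{q_1}{2-w}+\frac{q_2}{a(w)}=0 .
\end{equation}
They are simple unless $q_2$ is one of the finitely many critical values of $-a(w)\{\psi+q_1/(2-w)\}$. For simple roots, the gradient of $\theta_i$ in $(q_1,q_2)$ is a nonzero multiple of $(1/(2-w_i),\,1/a(w_i))$. By \eqref{eq:roots}, each of these vectors has scalar product $-\psi$ with $(q_1,q_2)$. If two were proportional, they would be equal, and then $w_i=w_j$. Hence a regular parameter exists. Theorem \ref{th:growth} applies, with $\mu>0$.

\subsection{Nearly collinear noise}
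The dependence on $\kappa$ in Theorem \ref{th:general} cannot be removed. Take $d$ local level series with independent observation and level noise vectors, whose covariances are
\[
\Sigma_\varepsilon=I-\mathbf 1\mathbf 1^\top/(d+1),\qquad
\Sigma_\eta=I-\mathbf 1\mathbf 1^\top/(d+2).
\]
Then \eqref{eq:kappa} holds with $\kappa=d$. Put $\omega=|1-z|^{-2}$. A rotation makes the series independent. Of the rotated series, $d-1$ have pseudo-spectrum $1+\omega$, and one has $1/(d+1)+2\omega/(d+2)$.

When all filters are equal, the regret is the sum of their mismatches to these spectra. Tuning to unit variances therefore gives $\R_*=O(1)$. However, the reciprocal of the partial spectrum tends to $1/(1+\omega)+1/(1+2\omega)$, which is not proportional to $1/(1+\omega)$. So $\Rp\ge cd$ for large $d$, and the factor in Theorem \ref{th:general} must grow at least linearly in $\kappa$.

\section{Concluding remarks}
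We studied the choice of filters in the first stage of the fast same-step forecast. Unless the noise is nearly collinear, each filter should be fitted to the partial spectrum of its series. Under factor noise, conditional variances achieve this without enlarging the filters. For heterogeneous structural models they reduce the regret from order $d$ to order $\log^2d$, with the best possible constant.

Our results concern steady-state filters with known parameters. The effect of estimating the conditional variances and $V(b)$ from a short sample remains to be studied. It would also be useful to find the best power of $\kappa$ in the bound on $\Rp/\R_*$, which lies between one and four.

\appendix
\section*{Appendix}
\section{Proof of lemmas}\label{app:lemmas}
We use two elementary inequalities. For $X>0$ and $Y\ge0$, concavity gives
\begin{equation}\label{eq:conc}
\log\det(X+Y)\le\log\det X+\tr X^{-1}Y .
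\end{equation}
For random vectors $\zeta,\zeta'$ and $t>0$,
\begin{equation}\label{eq:young}
\Var(\zeta+\zeta')\le(1+t)\Var\zeta+(1+1/t)\Var\zeta',
\end{equation}
and the same holds for Gram matrices.

\begin{proof}[Proof of Lemma \ref{le:lower}]
Each $b_j$ is nonzero almost everywhere on the circle, and $I_j=\int\log|b_j|^2\ge0$ because $b_j(0)=1$. Put
\[
D_b=\Diag(b_j),\qquad S_b=D_bSD_b^*,\qquad V=V(b)=\textstyle\int S_b,\qquad W=S_b^{1/2}V^{-1}S_b^{1/2}.
\]
The function $\varphi(t)=t-1-\log t$ is convex and nonnegative. Since $\int\tr W=d$, \eqref{eq:szego} gives
\begin{equation}\label{eq:split}
\R(b)=\textstyle\int\tr\varphi(W)+\sum_jI_j .
\end{equation}
Fix $z$, and let $n_j$ be the $j$th column of $S_b^{-1/2}D_b$. The Gram matrix of these columns is $S^{-1}$. So they are unit vectors, and $\sum_jn_jn_j^*\le\kappa I$ by \eqref{eq:norm}. Moreover, $n_j^*Wn_j=c_j|b_j|^2$, where $c_j=(V^{-1})_{jj}$ does not depend on $z$. By Jensen's inequality,
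\[
\sum_j\varphi(c_j|b_j|^2)\le\sum_jn_j^*\varphi(W)n_j\le\kappa\tr\varphi(W).
\]
On the other hand,
\[
\textstyle\int\varphi(c_j|b_j|^2)=\varphi(c_j\|b_j\|^2)+\log\|b_j\|^2-I_j\ge\log\|b_j\|^2-I_j .
\]
Hence $M(b)\le\kappa\int\tr\varphi(W)+\sum_jI_j$, which is at most $\kappa\R(b)$ by \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:lip}]
The innovation of $x_t$ is $\Pi(L)x_t$ for a matrix function $\Pi$ with entries in $H^2$ and $\Pi(0)=I$. So $F=\int\Pi S\Pi^*\ge\kappa^{-1}I$.

The vector $w_t$ is the sum of this innovation and a linear function $\zeta_b$ of the past. Thus
\[
\R(b)=\log\det(I+X_b),\qquad X_b=\Var(F^{-1/2}\zeta_b).
\]
The $j$th component of $\zeta_b-\zeta_{\tilde b}$ is $(b_j-\tilde b_j)(L)x_{j,t}$. By \eqref{eq:norm},
\[
\delta:=\tr\Var\{F^{-1/2}(\zeta_b-\zeta_{\tilde b})\}\le\kappa^2\sum_j\|b_j-\tilde b_j\|^2 .
\]
By \eqref{eq:young} and \eqref{eq:conc},
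\[
\R(b)\le\log\det\{I+(1+t)X_{\tilde b}\}+(1+1/t)\delta\le(1+t)\R(\tilde b)+(1+1/t)\delta .
\]
The infimum over $t>0$ is $(\R(\tilde b)^{1/2}+\delta^{1/2})^2$. Exchanging $b$ and $\tilde b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cut}]
For any bank, let $\pi_j$ be the residual variance of $w_{j,t}$ given all $w_{i,t}$ with $i\ne j$. By the Cauchy--Schwarz inequality, $y^*Sy\ge|y_j|^2/(S^{-1})_{jj}=|y_j|^2$ for $y\in\mathbb C^d$. Apply this to $y=D_b^*a$, where $a^\top w_t$ is the residual and $a_j=1$, and integrate. Together with $S_{jj}\le\kappa$, this gives
\[
\|b_j\|^2\le\pi_j\le\kappa\|b_j\|^2 .
\]
When only $b_j$ changes, $\det V(b)$ changes in proportion to $\pi_j$. So replacing $b_j$ by $1$ lowers $\R$ by an amount within $\log\kappa$ of $\log\|b_j\|^2$. If $\|b_j\|^2>\kappa$, this amount lies between $0$ and $2\log\|b_j\|^2$. Make the replacements one at a time and add.
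\end{proof}

\begin{proof}[Proof of Lemma \ref{le:gram}]
Let $Y$ be the Gram matrix of the $\tilde g_j-g_j$, so that $\tr Y\le\delta$. By \eqref{eq:young}, $\tilde G\le(1+t)G+(1+1/t)Y$. Then \eqref{eq:conc} with $X=I+G$ gives
\[
\log\det(I+\tilde G)\le\log\det(I+G)+tN+(1+1/t)\delta .
\]
Similarly, $G/(1+t)\le\tilde G+Y/t$. For $x\ge0$ we have $\log(1+x)-\log\{1+x/(1+t)\}\le tx/(1+x)$. Therefore
\[
\log\det(I+G)-tN\le\log\det\{I+G/(1+t)\}\le\log\det(I+\tilde G)+\delta/t .
\]
Optimize both bounds over $t>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:con}]
Let $\Gamma_1,\dots,\Gamma_d$ be matrices with $r$ columns and $\Gamma_j^*\Gamma_j\le\beta I$. Put $X=\sum_i\Gamma_i^*\Gamma_i$ and
\[
\delta_j=\tr\Gamma_j(I+X-\Gamma_j^*\Gamma_j)^{-1}\Gamma_j^* .
\]
Since $I+X\le(1+\beta)(I+X-\Gamma_j^*\Gamma_j)$, we have $\sum_j\delta_j\le(1+\beta)\tr X(I+X)^{-1}\le(1+\beta)r$.

With $\Gamma_j=g_j(z)$, the formula for a Gaussian conditional variance gives $S_j^{\rm par}=1+\delta_j$. With $\Gamma_j=\Psi_j^{-1/2}\Lambda_j$, it gives $\Psi_j\le\Sigma_j^{\rm con}\le(1+\delta_j)\Psi_j$, and so $1\le U_j\Sigma_j^{\rm con}U_j^*/F_j'\le1+\delta_j$. In both cases $b_j$ whitens a spectrum $\rho_j$ with $1\le\rho_j\le1+\delta_j$. By \eqref{eq:white},
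\[
\log\|b_j\|^2=\textstyle\int\log\rho_j+\log\int\rho_j^{-1}\le\int\delta_j .
\]
Sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:lln}]
Put $X_k=\sum_{j\le k}g_j\otimes g_j$, so that $J_d=\log\det(I+X_d)$. Hadamard's inequality in an eigenbasis of $C$, followed by Jensen's inequality, gives $EJ_d\le\ell(d)$; compare \cite{SKF}.

For the lower bound, write $J_d=\sum_{k\le d}\log(1+\pi_k)$, where
\begin{equation}\label{eq:ridge}
\pi_k=\langle(I+X_{k-1})^{-1}g_k,g_k\rangle
=\min_{a\in\mathbb R^{k-1}}\Bigl\{\Bigl\|g_k-\sum_{j<k}a_jg_j\Bigr\|^2+|a|^2\Bigr\}\le\beta .
\end{equation}
For every $h$ with real coefficients, $\pi_k\ge2\langle h,g_k\rangle-\langle(I+X_{k-1})h,h\rangle$. Choose $h=(I+(k-1)C)^{-1}g_k$, which is independent of $X_{k-1}$. Since $\ell$ is concave, we obtain the following bound, a version of that in \cite{OV}:
\[
E\pi_k\ge\tr C(I+(k-1)C)^{-1}=\ell'(k-1)\ge\ell(k)-\ell(k-1).
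\]

The $g_j$ take values in a compact set. Partition it into finitely many cells of diameter at most $\sqrt\epsilon$, and discard the cells of probability zero. If $n\ge1$ earlier vectors lie in the cell of $g_k$, then averaging them in \eqref{eq:ridge} gives $\pi_k\le\epsilon+1/n$. The probability that $n<1/\epsilon$ decays geometrically in $k$. Hence $\sum_kP(\pi_k>2\epsilon)<\infty$. Since $\log(1+x)\ge(1-\epsilon)x$ on $[0,2\epsilon]$,
\[
EJ_d\ge(1-\epsilon)\sum_{k\le d}E\pi_k-\beta\sum_kP(\pi_k>2\epsilon)\ge(1-\epsilon)\ell(d)-O(1).
\]

Finally, let $J_d^{(k)}$ be computed without $g_k$. Since $X_d-g_k\otimes g_k\ge X_{k-1}$, we have $0\le J_d-J_d^{(k)}\le\log(1+\pi_k)\le\beta$. The Efron--Stein inequality gives
\[
\Var J_d\le\sum_kE(J_d-J_d^{(k)})^2\le\beta EJ_d .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{le:spec}}\label{app:spec}
We work in the complex space $H^2$, which does not change the eigenvalues. By \eqref{eq:U},
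\[
\Phi_h(s):=\langle zh,u_s\rangle=-Z_sh(A_s)K_s\qquad(h\in H^2).
\]

\subsection{Upper bound}
Choose a Blaschke product $B$ of degree $k$ with $\max_\cE|B|<t^k$. Choose a contour that surrounds $\cE$ inside $\{|B|<t^k\}$. By compactness, the resolvents of the $A_s$ are uniformly bounded on it. Cauchy's formula gives $|\Phi_{B^ih}(s)|\le ct^{ki}\|h\|$ for all $s\in\cP$ and $i\ge0$.

Multiplication by $zB^i$ is an isometry whose range has codimension $ki+1$. Taking $i=\lfloor(n-1)/k\rfloor$ proves (a). The min--max principle then gives $\limsup\gamma_n^{1/n}\le\tau^2$.

\subsection{Lower bound}
Put $Q(h)=(E|\Phi_h(s_1)|^2)^{1/2}$. Since $\Phi_h(s)$ combines the values of $h$ at all poles of $A_s$, we have to rule out cancellation between them.

Call a set $\Omega\subset\mathbb D$ \emph{$\epsilon$-controlled} if there are a constant $c$ and a closed subspace $H_0\subset H^2$ of finite codimension such that
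\begin{equation}\label{eq:control}
\sup_\Omega|h|\le c\,Q(h)^{1-\epsilon}\qquad(h\in H_0,\ \|h\|\le1).
\end{equation}
Call a point \emph{controlled} if it has an $\epsilon$-controlled neighbourhood for each $\epsilon\in(0,1)$. Finite unions of $\epsilon$-controlled sets are $\epsilon$-controlled. Hence a compact set of controlled points is $\epsilon$-controlled for every $\epsilon$. Steps 1--4 show that every point of $\cE$ is controlled.

\medskip\noindent\emph{Step 1: endpoints of paths.}
Let $\zeta:[0,1]\to\mathbb D$ be continuous and nonconstant. Suppose that $\Gamma_\delta=\zeta([\delta,1])$ is $\epsilon$-controlled for all $\delta,\epsilon\in(0,1)$. We claim that $\zeta(0)$ is controlled.

Take an open disc $\mathbb D'$ that contains the path and has closure in $\mathbb D$. On it, $|h|\le c_0$ whenever $\|h\|\le1$. For small $\delta$, the diameters of the continua $\Gamma_\delta$ are bounded below. By Beurling's projection theorem \cite[Chapter III]{GM}, the harmonic measure of $\Gamma_\delta$ at $z$ in $\mathbb D'\setminus\Gamma_\delta$ is then at least $1-c\operatorname{dist}(z,\Gamma_\delta)^{1/2}$, with $c$ independent of $\delta$. For small $\delta$, it exceeds $1-\epsilon$ on a neighbourhood of $\zeta(0)$. On that neighbourhood, the two-constants theorem gives
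\[
|h(z)|\le c_0\Bigl(\max_{\Gamma_\delta}|h|/c_0\Bigr)^{1-\epsilon}\le c\,Q(h)^{(1-\epsilon)^2}
\qquad(h\in H_0,\ \|h\|\le1).
\]
Since $\epsilon$ is arbitrary, the claim follows.

\medskip\noindent\emph{Step 2: elimination of the other poles.}
Let $s_0$ be a regular interior point of $\cP$, and label any one of its poles $\theta_1$. On a small ball $O$ around $s_0$, the poles are analytic and
\[
\Phi_h(s)=\sum_{i=1}^pc_i(s)\,h(\theta_i(s)).
\]
By \eqref{eq:U}, $c_i$ is the residue of $\det(\zeta I-T_s)/\det(\zeta I-A_s)$ at $\theta_i$, so $c_i\ne0$. For $i\ge2$, the gradients of $\theta_1$ and $\theta_i$ are independent. After shrinking $O$, Cramer's rule gives a vector field $X_i$ with complex analytic coefficients such that $X_i\theta_i=0$ and $X_i\theta_1=1$.

Consider finite sums $\sum_{i,k}a_{ik}(s)h^{(k)}(\theta_i(s))$ whose coefficients are quotients of analytic functions on $O$ and do not depend on $h$. We call the terms with a given $i$ a group. If $a_{ik}\not\equiv0$ for some $i\ge2$, divide the sum by $a_{ik}$ and apply $X_i$. This has three effects.
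\begin{itemize}
\item Group $i$ loses at least one term and gains none, because $X_i$ annihilates every $h^{(k)}(\theta_i)$.
\item A group that is zero remains zero.
\item In group $1$, the highest derivative of $h$ rises by one order, and its coefficient is not identically zero.
\end{itemize}
Start from $\Phi_h$, remove groups $2,\dots,p$ in turn, and divide by the leading coefficient. We obtain an integer $n\ge0$ and a linear differential operator $\mathcal D$ of order at most $n$ such that
\begin{equation}\label{eq:abel}
\mathcal D\Phi_h=h^{(n)}(\theta_1)+\sum_{k<n}a_k\,h^{(k)}(\theta_1)\qquad\text{for all }h\in H^2 .
\end{equation}
All coefficients are analytic outside the zero set of one analytic function $\chi\not\equiv0$ on $O$.

\medskip\noindent\emph{Step 3: poles at regular interior points.}
Let $s'\in O$ satisfy $\chi(s')\ne0$. Let $O'\subset O$ be a closed ball around $s'$ on which $\chi\ne0$. Define $H_0$ by the conditions $h^{(k)}(\theta_1(s'))=0$ for $k<n$. Along each radius of $O'$, \eqref{eq:abel} is a linear differential system for $(h^{(k)}(\theta_1))_{k<n}$. It has bounded coefficients and, for $h\in H_0$, zero initial value. Gronwall's inequality gives
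\[
\max_{O'}|h(\theta_1)|\le c\max_{O'}|\mathcal D\Phi_h|\le c\|\Phi_h\|_{C^n(O')} .
\]
For $n=0$, this follows directly from \eqref{eq:abel}.

For any integer $k>n+m$, Sobolev embedding and interpolation on $O'$ give
\[
\|\Phi_h\|_{C^n}\le c\|\Phi_h\|_{W^{n+m,2}}\le c\|\Phi_h\|_{L^2}^{1-(n+m)/k}\,\|\Phi_h\|_{W^{k,2}}^{(n+m)/k}.
\]
By Cauchy's estimates, the last norm is bounded over $\|h\|\le1$. The density of $s_1$ is bounded below, so $\|\Phi_h\|_{L^2(O')}\le cQ(h)$. Thus $\theta_1(O')$ is $\epsilon$-controlled for every $\epsilon$. Since $\nabla\theta_1\ne0$, this set contains a nonconstant path from $\theta_1(s')$. By Step 1, $\theta_1(s')$ is controlled.

Now join $s_0$ to such a point $s'$ by a segment. The function $\chi$ has finitely many zeros on it. After shortening the segment, it has none except possibly $s_0$. If $\theta_1$ is constant on the shortened segment, then $\theta_1(s_0)$ is controlled by the previous paragraph. Otherwise it is controlled by Step 1.

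\medskip\noindent\emph{Step 4: all poles.}
Put $P(\zeta,s)=\det(\zeta I-A_s)$ and $n_i=(\nabla_sP)(\theta_i,s)$. At a simple pole, $\nabla\theta_i=-n_i/\partial_\zeta P(\theta_i,s)$. Choose a linear form $\omega_1$ and an alternating bilinear form $\omega_2$ on $\mathbb C^m$ such that $\omega_1(n_i)\ne0$ and $\omega_2(n_i,n_j)\ne0$ for $i\ne j$ at one regular parameter. This is possible because each condition excludes only a proper subspace. Define
\[
\chi_0(s)=\prod_i\omega_1(n_i)\det(\theta_iI-T_s)\ \prod_{i\ne j}(\theta_i-\theta_j)\,\omega_2(n_i,n_j).
\]
This is a symmetric polynomial in the poles with analytic coefficients, so it is analytic near $\cP$. It is not identically zero, and every $s$ with $\chi_0(s)\ne0$ is regular.

Let $\zeta_0$ be a pole at any $s\in\cP$. Join $s$ by a segment to an interior point where $\chi_0\ne0$. After shortening the segment, all its points other than $s$ are interior and regular. Eigenvalues can be labelled continuously along a segment, so there is a path of poles that starts at $\zeta_0$. If this path is constant, $\zeta_0$ is controlled by Step 3. Otherwise it is controlled by Steps 3 and 1. Hence \eqref{eq:control} holds with $\Omega=\cE$ for every $\epsilon$.

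\medskip\noindent\emph{Step 5: the eigenvalues.}
Choose Fekete points $a_0,\dots,a_n\in\cE$, that is, points maximizing $\prod_{i<j}|(a_i-a_j)/(1-\bar a_ja_i)|$. They are distinct because $\cE$ is infinite. Let $B_i$ be the Blaschke product with zeros $a_j$, $j\ne i$. By maximality and \eqref{eq:cap},
\[
|B_i(a_i)|=\max_\cE|B_i|\ge\tau^n .
\]
The $B_i$ span a space of dimension $n+1$, in which $h=\sum_ih(a_i)B_i/B_i(a_i)$. Since $\|B_i\|=1$, every unit vector in this space has $\max_\cE|h|\ge\tau^n/(n+1)$.

Fix $\epsilon$, and let $n_0$ be the codimension of $H_0$ in \eqref{eq:control} for $\Omega=\cE$. The span of the $B_i$ meets $H_0$ in dimension at least $n+1-n_0$. The quadratic form of $E(u_{s_1}\otimes u_{s_1})$ at $zh$ equals $Q(h)^2$. By the min--max principle,
\[
\gamma_{n+1-n_0}\ge\Bigl(\frac{\tau^n}{c(n+1)}\Bigr)^{2/(1-\epsilon)}\qquad(n\ge n_0).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ gives $\liminf\gamma_n^{1/n}\ge\tau^2$. \qed

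\end{document}
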